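# Nearly linear regret of Thompson sampling for social welfare with Matérn priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Colomboni and Kasy (2023) study the adaptive choice of a tax rate when demand is observed but welfare is not. They suggest Thompson sampling with a Gaussian process prior, and conjecture that it improves on random assignment but explores too little.

We determine the exact order of its regret for normal outcomes and a Matérn prior of any smoothness $\nu>0$. Even though demand is drawn from the prior that the algorithm uses, expected regret is of order $T/(\log T)^{1+1/(2\nu)}$. The improvement on random assignment is thus only logarithmic. An initial phase of forced exploration reduces regret to $O(T^{(\nu+1)/(2\nu+1)}\sqrt{\log T})$.

For binary outcomes and valuations on a four-point grid, every prior with a continuous positive density gives regret of order at least $T/\log T$. We also construct two-point priors under which Thompson sampling has larger regret than random assignment, by an arbitrary factor.

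## 1 Introduction

Suppose that a policymaker sets a tax rate in each of $T$ periods, and cares about both tax revenue and consumer surplus. Revenue can be read off from demand at the chosen rate. Consumer surplus is an integral of demand over rates that were not chosen. Cesa-Bianchi, Colomboni and Kasy (2023), henceforth CCK, show that with binary outcomes the worst-case regret in this problem is $T^{2/3}$, up to a logarithm.

Can a policymaker with a correct prior do better by using the standard Bayesian heuristic? In their conclusion, CCK describe how to run Thompson sampling with a Gaussian process prior for demand. They conjecture that it does better than random assignment while exploring too little, and suggest that forced exploration might help. We settle these three points for Matérn and spline priors. The cost of exploring too little is almost as large as it could be.

**A lower bound on Bayesian regret.** For a prior of smoothness $\nu$, we show that regret is at least of order $T/(\log T)^p$, where $p=1+1/(2\nu)$. This exceeds $T^{1-\epsilon}$ for every $\epsilon>0$. The prior is correctly specified and has full support, and regret is averaged over it. For monopoly pricing, the same algorithm with the same prior has regret polynomially smaller than $T$.

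The reason is that Thompson sampling abandons a range of tax rates once it is confident that none of them is optimal. About $(\log T)^p$ observations suffice for that. Demand in the abandoned range nonetheless decides which of the remaining candidates is best.

**A matching upper bound.** We then show that regret is at most of the same order. This requires proving that Thompson sampling explores the rates between any two serious candidates, and does so more intensively the closer the candidates are.

**Forced exploration.** If Thompson sampling is preceded by an experiment on a grid, its regret is $O(T^{(\nu+1)/(2\nu+1)}\sqrt{\log T})$. The exponent is below $2/3$ when $\nu>1$.

**Binary outcomes.** The failure also occurs in CCK's baseline model, where outcomes are binary and demand is monotone. On the four-point support of their lower bound, regret is at least of order $T/\log T$ under every Dirichlet prior. For general priors, the conjectured advantage over random assignment is false.

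**Roadmap.** Section 2 describes the model. Section 3 states the results for Gaussian priors, and Section 4 those for binary outcomes. Section 5 concludes. All proofs are in Appendix A.

### 1.1 Background and literature

**Thompson sampling with observed rewards.** Russo and Van Roy (2014) bound the Bayesian regret of Thompson sampling using the fact that a posterior draw and the truth are exchangeable. For Gaussian priors they rely on the information gain of Srinivas et al. (2010); see also Vakili et al. (2021). We use both ideas. They control the revenue term of welfare, but not the surplus term.

**Partial monitoring.** Thompson sampling is known to have linear regret in some problems where the informative action is never optimal (Russo and Van Roy, 2018; Lattimore and Szepesvári, 2019; see also Kirschner et al., 2020). Our Theorem 5 builds an example of this kind within the tax model. Such examples do not cover priors with full support, under which every interval of rates is played with positive probability in every period. Lattimore and Szepesvári (2017) describe a related inefficiency in linear bandits, where it affects the constant in a logarithmic regret bound. We know of no earlier regret rate for Thompson sampling in the welfare problem.

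**Techniques.** The picture of two welfare peaks separated by an informative valley is due to CCK. The partition in Lemma 2 follows Birman and Solomjak (1967). Lemma 6 is a sampling inequality of the kind in Wendland and Rieger (2005). Lemma 9 adapts the stability argument for randomly perturbed maximizers (Kalai and Vempala, 2005; Suggala and Netrapalli, 2020).

## 2 Setup

Fix a welfare weight $\lambda\in(0,1)$. For a demand function $g$ on $[0,1]$, social welfare at the tax rate $x$ is

$$U_g(x)=x\,g(x)+\lambda\int_x^1 g(z)\,dz .$$

Let $x^*(g)$ be the smallest maximizer of $U_g$, and let $\Delta_g(x)=\max U_g-U_g(x)$.

The true demand function $G$ is drawn once from a prior. In period $t$ the policymaker chooses $x_t$ and observes an outcome $y_t$.

- In the *Gaussian model*, $y_t$ is $G(x_t)$ plus independent $N(0,\varsigma^2)$ noise, with $\varsigma>0$ known.
- In the *binary model*, $G(x)$ is the probability that a valuation is at least $x$, and $y_t$ is Bernoulli with mean $G(x_t)$.

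**Priors.** A *Gaussian prior of smoothness $\nu>0$* is a Gaussian measure on $C[0,1]$ whose reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+1/2}[0,1]$, with an equivalent norm, and whose mean lies in $\mathcal H$. The Matérn process with parameter $\nu$, any length scale and any variance is an example (van der Vaart and van Zanten, 2011). So are Brownian motion with an independent normal initial value ($\nu=1/2$), and its repeated integrals with independent normal constants of integration, which are the spline priors. Throughout,

$$p=1+\frac1{2\nu}.$$

**Notation.** $\mathcal F_t$ is the history of rates and outcomes before period $t$. $N_t(B)$ is the number of periods $j<t$ with $x_j\in B$.

### 2.1 Regret

Thompson sampling draws $\tilde G_t$ from the posterior given $\mathcal F_t$, and sets $x_t=x^*(\tilde G_t)$. The Bayesian regret of an algorithm is

$$\mathcal R_T=E\sum_{t\le T}\Delta_G(x_t),$$

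where the expectation includes the draw of $G$. A lower bound on $\mathcal R_T$ is therefore also a lower bound on worst-case regret.

### 2.2 Comparison to related learning problems

Setting $\lambda=0$ gives monopoly pricing, where the reward is observed. Table 1 shows the effect of a positive weight on consumer surplus.

**Table 1: Bayesian regret for a Gaussian prior of smoothness $\nu$**

| Objective | Algorithm | Regret |
|---|---|---|
| Revenue | Thompson sampling | $O(T^{(\nu+1)/(2\nu+1)}\sqrt{\log T})$ |
| Welfare | Uniform random assignment | $\Theta(T)$ |
| Welfare | Thompson sampling | $\Theta(T/(\log T)^{p})$ |
| Welfare | Forced exploration, then Thompson sampling | $O(T^{(\nu+1)/(2\nu+1)}\sqrt{\log T})$ |

*Notes:* The first row follows from the argument of Russo and Van Roy (2014), combined with Lemma 2. The last two rows are Theorems 1–3.

## 3 Regret bounds for Gaussian priors

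In this section we consider the Gaussian model with a Gaussian prior of smoothness $\nu$. Constants may depend on the prior, $\lambda$ and $\varsigma$.

### 3.1 Lower bound

**Theorem 1 (Lower bound on regret of Thompson sampling).** *There is a constant $c>0$ such that, for all sufficiently large $T$, Thompson sampling has*

$$\mathcal R_T\ge c\,\frac{T}{(\log T)^{p}}.$$

**Sketch of proof.** We consider demand functions close to a fixed nonincreasing curve with values in $(0,1)$, whose welfare has two peaks of equal height. With prior probability of order $\delta$, the two peaks differ by about $\delta$. Ranking them then takes about $\delta^{-2}$ observations in the valley between them.

The main step is to bound the number of these observations. Although welfare depends on an integral, optimality has a pointwise consequence: if $x>0$ is optimal for $g$, then

$$x^{1-\lambda}g(x)\ge b^{1-\lambda}g(b)\qquad\text{for all } b>x .$$

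Once demand near the right peak is known, a rate in the valley is therefore played only while the posterior variance *at that rate* is at least of order $1/\log T$. This happens $O((\log T)^p)$ times. Near ties with $\delta=(\log T)^{-p/2}$ thus remain unresolved, and they contribute regret of order $\delta^2T$.

### 3.2 A matching upper bound

**Theorem 2 (Upper bound on regret of Thompson sampling).** *There is a constant $C$ such that, for all $T\ge2$, Thompson sampling has*

$$\mathcal R_T\le C\,\frac{T}{(\log T)^{p}}.$$

**Sketch of proof.** If an interval has few observations relative to its welfare gap, the posterior leaves room for a spike in demand that would make it optimal. Thompson sampling then returns to it. We deduce that the optimum of one posterior draw loses at most about $\delta(d+\delta)$ under another draw, where $d$ is the distance between their optima and $\delta=(\log T)^{-p/2}$.

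Adding a constant to demand tilts welfare linearly. Since the prior is diffuse in this direction, the relevant distance $d$ is of order $\delta$ on average. Regret per period is then of order $\delta^2$.

### 3.3 Forced exploration

**Theorem 3 (Upper bound with forced exploration).** *Let $n=\lceil T^{(\nu+1)/(2\nu+1)}\rceil$. Set $x_t=t/n$ for $t\le n$, and use Thompson sampling afterwards. Then, for a constant $C$ and all $T\ge2$,*

$$\mathcal R_T\le C\,T^{(\nu+1)/(2\nu+1)}\sqrt{\log T}.$$

## 4 Binary outcomes

We now turn to the binary model. Here CCK's Tempered Exp3 has regret $O(T^{2/3}(\log T)^{1/3})$ for every demand function, and hence under every prior.

**Theorem 4 (Lower bound for finite support).** *Suppose that valuations are supported on $\{\frac14,\frac12,\frac34,1\}$, and that the prior for their distribution has a density which is continuous and positive on the interior of the simplex. Then Thompson sampling has $\mathcal R_T\ge cT/\log T$, for some $c>0$ and all sufficiently large $T$.*

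**Theorem 5 (Random assignment can be better).** *For every $\lambda\in(0,1)$ and every $M>0$, there is a prior on two valuation distributions such that, for every $T$, the regret of Thompson sampling is more than $M$ times the regret of drawing each rate uniformly from $[0,1]$.*

## 5 Conclusion

For Matérn and spline priors, CCK's conjecture is correct. Thompson sampling improves on random assignment by a factor of order exactly $(\log T)^{1+1/(2\nu)}$, whereas adding forced exploration gains a power of $T$. Smoother priors in this family make the logarithmic gain smaller.

Two questions remain open. Our proofs use compactly supported perturbations of demand, so they do not cover analytic kernels such as the squared exponential. We have also not proved an upper bound to match Theorem 4.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $t$ or $T$ and may change from line to line. We take $T$ large and write $L=\log T$.

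Given $\mathcal F_t$, the functions $G$ and $\tilde G_t$ are independent and identically distributed. In particular, $\tilde G_t$ has the same joint law with the history as $G$ does.

### A.1 Preliminaries

Let $s=\nu+\frac12$, so that $p=s/\nu$ and $1/(2s)=1-1/p$. Fix $\alpha$ with

$$\frac1{2p}<\alpha<\min(1,\nu).$$

This is possible because $1/(2p)=\nu/(2\nu+1)$. Let $\|g\|_\alpha$ be the sum of the supremum norm and the $\alpha$-Hölder seminorm of $g$. Write $\bar G_t(x)$ and $\sigma_t(x)$ for the posterior mean and standard deviation of $G(x)$.

We use four standard facts about Gaussian measures (Bogachev, 1998).

**(G1)** The posterior given $\mathcal F_t$ is Gaussian, with reproducing kernel norm

$$\|f\|_t^2=\|f\|_{\mathcal H}^2+\varsigma^{-2}\sum_{j<t}f(x_j)^2 .$$

The posterior standard deviation of a continuous linear functional $\ell$ is $\sup\{\ell(f):\|f\|_t\le1\}$.

**(G2)** For $f\in\mathcal H$ and a Borel set $E$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give

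$$P(G+f\in E\mid\mathcal F_t)\le e^{\|f\|_t^2/2}\,P(G\in E\mid\mathcal F_t)^{1/2}.$$

**(G3)** For nonzero $\phi\in\mathcal H$ we can write $G=\xi\phi+G^\perp$, where $\xi$ is a nondegenerate normal variable independent of $G^\perp$. Since $\mathcal H$ is dense in $C[0,1]$, every open ball of $C[0,1]$ has positive prior probability.

**(G4)** We have $P(\|G\|_\alpha>z)\le Ce^{-cz^2}$ and $P(\|G-\bar G_t\|_\alpha>z\mid\mathcal F_t)\le Ce^{-cz^2}$. Also $|\sigma_t(x)-\sigma_t(x')|\le C|x-x'|^\alpha$.

To see (G4), note that $\mathcal H$ embeds in a Hölder space of some order $\alpha'>\alpha$. By (G1), increments of $G$ have prior and posterior standard deviation at most $C|x-x'|^{\alpha'}$. The theorems of Kolmogorov and Fernique give the first tail bound, and Anderson's inequality gives the second.

We also use local polynomial approximation, which follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling. Let $k=\lceil s\rceil$. For each interval $J$ there is a linear map $P_J$ into the polynomials of degree less than $k$ such that

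$$\sup_J|f-P_Jf|^2\le C|J|^{2\nu}|f|_{s,J}^2. \tag{1}$$

Here $|f|_{s,J}$ is the Sobolev seminorm on $J$. For nonoverlapping intervals, $\sum_J|f|_{s,J}^2\le C\|f\|_{\mathcal H}^2$.

**Lemma 1 (A pointwise condition for optimality).** *Let $g$ be continuous and put $R_g(z)=z^{1-\lambda}g(z)$. If $x>0$ maximizes $U_g$, then $R_g(x)\ge R_g(b)$ for all $b>x$.*

*Proof.* The derivative of $z^{-\lambda}\int_z^1g$ is $-z^{-\lambda-1}U_g(z)$. Hence

$$R_g(z)=z^{-\lambda}U_g(z)-\lambda\int_z^1w^{-\lambda-1}U_g(w)\,dw ,$$

and

$$R_g(b)-R_g(x)=b^{-\lambda}U_g(b)-x^{-\lambda}U_g(x)+\lambda\int_x^bw^{-\lambda-1}U_g(w)\,dw .$$

Replacing $U_g(b)$ and $U_g(w)$ by their upper bound $U_g(x)$ makes the right side zero. ∎

**Lemma 2 (Variances at the chosen rates).** *For any set $I$ of $n$ periods, $\sum_{t\in I}\sigma_t(x_t)^2\le Cn^{1-1/p}$. In particular, at most $Cv^{-p}$ periods have $\sigma_t(x_t)^2\ge v$.*

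*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the prior covariance matrix at the points $(x_t)_{t\in I}$. The nonzero ones are also those of the quadratic form $\sum_{t\in I}f(x_t)^2$ on $\mathcal H$.

For $j\ge1$, cut $[0,1]$ at no more than $2j+1$ points so that each remaining open interval $J$ has length at most $1/j$ and contains at most $n/j$ of the $x_t$. Consider the functions that vanish at the cuts and have $P_Jf=0$ for all $J$. They form a subspace of codimension at most $Cj$. On this subspace, (1) bounds the quadratic form by $Cnj^{-2s}\|f\|_{\mathcal H}^2$. The min-max principle and the bound $\mu_1\le Cn$ now give $\mu_j\le Cnj^{-2s}$ for all $j$.

Discarding the observations outside $I$ can only increase posterior variances, and all variances are bounded. The chain rule for determinants therefore gives

$$\sum_{t\in I}\sigma_t(x_t)^2\le C\sum_j\log(1+\mu_j/\varsigma^2)\le C\int_0^\infty\log(1+Cnu^{-2s})\,du\le Cn^{1/(2s)} .$$

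The second claim follows from $nv\le Cn^{1-1/p}$. ∎

**Lemma 3 (Uniform confidence bound).** *For any $t$ and any $u\ge2$, with probability at least $1-Cu^{-4}$,*

$$|G(x)-\tilde G_t(x)|\le C\sqrt{\log u}\;\sigma_t(x)+C/u\qquad\text{for all }x .$$

*Proof.* Given $\mathcal F_t$, the difference at $x$ is $N(0,2\sigma_t(x)^2)$. Take a union bound over a grid of mesh $u^{-2/\alpha}$. By (G4), both functions have $\|\cdot\|_\alpha\le C\sqrt{\log u}$ with the required probability. Together with the Hölder continuity of $\sigma_t$, this extends the bound from the grid to $[0,1]$. ∎

### A.2 Theorem 1 (Lower bound on regret of Thompson sampling)

The next two lemmas apply to both outcome models.

**Lemma 4 (Unresolved near ties).** *Let $\phi$ vanish outside a set $V$, and write $g^+=g+3\delta\phi$. Let $S$ be an event determined by $G$. Suppose that:*

1. *$P(S)\ge c\delta$, and $E[F(G)]\ge c\,E[F(G^+)\mathbf 1_S]$ for all measurable $F\ge0$.*
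2. *On $S$, $\Delta_G+\Delta_{G^+}\ge\delta$ everywhere.*
3. *On $S$, at every rate, the $\chi^2$ divergence of the outcome distribution under $G$ from that under $G^+$ is at most $C\delta^2$.*
4. *$P(S\cap\{N_{T+1}(V)>C\delta^{-2}\})\le P(S)/2$.*

*Then $\mathcal R_T\ge c'\delta^2T$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Let $P_g$ be the law of the history when demand is $g$, and let $r(g)$ be the expected regret under $P_g$. Fix a value $g$ of $G$ for which $S$ holds. Put $\Lambda=dP_g/dP_{g^+}$, $A=\{N_{T+1}(V)\le C\delta^{-2}\}$ and $q(g)=P_g(A)$.

By condition 3, the squared likelihood ratio of $\mathcal F_t$, multiplied by $\exp(-C\delta^2N_t(V))$, is a supermartingale under $P_{g^+}$. Hence

$$E_g[\Lambda\mathbf 1_A]=E_{g^+}[\Lambda^2\mathbf 1_A]\le C_0:=e^{C^2}.$$

If $q(g)>0$, Markov's inequality gives $P_g(\Lambda\le2C_0/q(g))\ge q(g)/2$. With condition 2, we obtain

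$$r(g)+r(g^+)\ge\delta T\,E_g[\min(1,1/\Lambda)]\ge\delta T\,\frac{q(g)^2}{4C_0}.$$

Condition 4 and Jensen's inequality give $E[q(G)^2\mid S]\ge1/4$. Integrate over $S$ and apply condition 1. ∎

**Lemma 5 (The optimal region is sampled).** *Suppose that $P(S)\ge c\delta$ and that $x^*(G)\in B$ on $S$. Under Thompson sampling, outside a part of $S$ of probability at most $P(S)/8+o(\delta)$ as $\delta\to0$,*

$$N_t(B)\ge c'\sqrt t\qquad\text{for all } \delta^{-2}\le t\le T.$$

*Proof.* Let $\pi_t=P(x^*(G)\in B\mid\mathcal F_t)=P(x_t\in B\mid\mathcal F_t)$. Put $\epsilon=P(S)/8$, and let $\tau$ be the first period with $\pi_t<\epsilon$. Then

$$P(x^*(G)\in B,\ \tau\le T)=E[\pi_\tau\mathbf 1(\tau\le T)]\le\epsilon .$$

Before $\tau$, each rate falls in $B$ with conditional probability at least $\epsilon$. Chernoff's bound gives

$$P\big(\tau>T,\ N_t(B)<\epsilon(t-1)/2\big)\le e^{-\epsilon(t-1)/8}.$$

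For $t\ge\delta^{-2}$ we have $\epsilon(t-1)\ge c\sqrt t$, and these probabilities sum to $o(\delta)$. ∎

We now prove Theorem 1, with $\delta=L^{-p/2}$.

**A demand function with two peaks.** Let $g_0(x)=\gamma\,(1+\kappa\max(\frac12-x,0))$. On $[\frac12,1]$, both $U_{g_0}$ and $R_{g_0}$ are strictly increasing and do not depend on $\kappa$. By continuity, we can choose $\kappa>0$ so that the maximum of $U_{g_0}$ on $[0,\frac12]$ equals $U_{g_0}(1)$. We then choose $\gamma>0$ so that $g_0<1$.

Put $V=(\frac12,\frac34)$ and $B=[\frac78,1]$. For some $\eta>0$, every $g$ with $\|g-g_0\|_\infty<\eta$ satisfies

$$\Delta_g\ge c\ \text{ on }[\tfrac12,\tfrac78],\qquad R_g(x)\le R_g(b)-c\ \text{ for all }x\in V,\ b\in B. \tag{2}$$

**The event of a near tie.** Let $\phi\ge0$ be smooth and supported in $V$, with $\lambda\int\phi=1$. Define

$$D(g)=\max_{[3/4,1]}U_g-\max_{[0,1/2]}U_g .$$

Then $D(g_0)=0$, $D$ is Lipschitz in the supremum norm, and $D(g+u\phi)=D(g)-u$.

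Write $G=\xi\phi+G^\perp$ as in (G3), and fix $\eta'>0$ much smaller than $\eta$. By (G3) and Fubini's theorem, there is a number $\xi_0$ such that the event $\Gamma=\{\|\xi_0\phi+G^\perp-g_0\|_\infty<\eta'\}$ has positive probability. Let

$$S=\Gamma\cap\{\delta\le D(G)\le2\delta\}.$$

Given $G^\perp$ in $\Gamma$, the event $S$ confines $\xi$ to an interval of length $\delta$ within distance $C(\eta'+\delta)$ of $\xi_0$. The density of $\xi$ is bounded above and away from zero near $\xi_0$, which gives condition 1 of Lemma 4. It also follows that (2) holds on $S$, so that $x^*(G)\in B$.

On $S$ we have $\Delta_G\ge\delta$ on $[0,\frac34]$, and $\Delta_{G^+}\ge\delta$ on $[\frac34,1]$. This is condition 2. Condition 3 holds because outcomes are normal and $\phi$ is bounded.

**Few observations in the valley.** Apply Lemma 5, and apply Lemma 3 with $u=t$ for each $t\ge\delta^{-2}$. Together they exclude a part of $S$ of probability at most $P(S)/8+o(\delta)\le P(S)/2$. Work on the rest of $S$, and let $\delta^{-2}\le t\le T$.

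At least $c\sqrt t$ earlier rates lie in $B$. Posterior variances decrease over time, so Lemma 2 yields a point $b\in B$ with $\sigma_t(b)^2\le Ct^{-1/(2p)}$. Thus $|G(b)-\tilde G_t(b)|=o(1)$, uniformly over these $t$.

Suppose that $x_t\in V$. Lemma 1 gives $R_{\tilde G_t}(x_t)\ge R_{\tilde G_t}(b)$. Comparing with (2), we get $|G(x_t)-\tilde G_t(x_t)|\ge c$, and therefore $\sigma_t(x_t)^2\ge c/L$. By Lemma 2, this occurs at most $CL^p$ times. Hence

$$N_{T+1}(V)\le\delta^{-2}+CL^p\le C\delta^{-2}.$$

This is condition 4, and Lemma 4 gives $\mathcal R_T\ge cT/L^p$. ∎

### A.3 Theorem 2 (Upper bound on regret of Thompson sampling)

Keep $\delta=L^{-p/2}$, and put $\beta=p/(2\nu)$. Since $\alpha>1/(2p)$,

$$\alpha\beta+\tfrac12>\tfrac p2=\beta\nu. \tag{3}$$

Let $K=p+\alpha\beta+(\alpha\beta+1)/\nu$.

**Lemma 6 (Dense observations give precision).** *Let $J\subset[0,1]$ be an interval with $|J|\ge2kh$. Suppose that every closed subinterval $Q$ of length $h$ has $N_t(Q)\ge ch^{-2\nu}$. Then every $f$ with $\|f\|_t\le1$ satisfies*

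$$\sup_J|f|\le Ch^\nu,\qquad\int_Jf^2\le Ch^{2s}.$$

*Proof.* Divide $J$ into blocks with lengths between $2kh$ and $4kh$. In a block $J'$, choose $k$ subintervals of length $h$ separated by gaps of length $h$. In each of them, choose the past rate at which $|f|$ is smallest. Lagrange interpolation of $P_{J'}f$ at these $k$ points, together with (1), gives

$$\sup_{J'}f^2\le Ch^{2\nu}\Big(\sum_{j<t:\,x_j\in J'}f(x_j)^2+|f|_{s,J'}^2\Big).$$

The terms in parentheses sum over blocks to at most $C\|f\|_t^2$. Both claims follow. ∎

For a dyadic interval $Q$ with midpoint $z$ and length $h$, define

$$A_Q=c_1\sqrt L\,h^\nu,\qquad E_Q=\{g:\Delta_g(z)<(1-\lambda)\,z\,A_Q\},$$

where $c_1$ is a small constant fixed in the next proof. Say that $g$ is *explored at $t$* if $N_t(Q)>|Q|^{-2\nu}$ for every dyadic $Q$ with $|Q|\ge L^{-K}$ and $g\in E_Q$.

**Lemma 7 (Exploration).** *For $t\ge\sqrt T$, $G$ is explored at $t$ with probability at least $1-T^{-1/6}$.*

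*Proof.* Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$, with $0\le\psi\le1=\psi(0)$. Given $Q$, let $f=A_Q\,\psi((\cdot-z)/h)$.

Outside $Q$ we have $U_{g+f}\le\max U_g+\lambda\int_0^1f$. Since $\int_0^zf\le zA_Q$, we also have

$$U_{g+f}(z)\ge U_g(z)+(1-\lambda)zA_Q+\lambda\int_0^1f .$$

Thus $g\in E_Q$ implies $x^*(g+f)\in Q$.

On the event $H_t=\{N_t(Q)\le h^{-2\nu}\}$, scaling gives $\|f\|_t^2\le CA_Q^2h^{-2\nu}$. This is at most $L/10$ if $c_1$ is small. Put $q_t=P(\{G\in E_Q\}\cap H_t)$. By (G2) and Jensen's inequality,

$$q_t^2\le T^{1/10}\,P(\{x_t\in Q\}\cap H_t).$$

The probabilities on the right sum over $t$ to at most $h^{-2\nu}+1$, and $q_t$ is nonincreasing. Hence $q_t\le T^{-1/5}L^C$ for $t\ge\sqrt T$. Take a union bound over the at most $2L^K$ intervals. ∎

Let $\rho_t(Q)$ be the posterior standard deviation of $\int_QG$, and define

$$Z_t(g)=1+\|g-\bar G_t\|_\alpha+\sup_{Q\text{ dyadic}}\frac{\big|\int_Q(g-\bar G_t)\big|}{\rho_t(Q)\log(e/|Q|)} .$$

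By (G4) and a union bound over dyadic intervals,

$$P(Z_t(G)>z\mid\mathcal F_t)\le Ce^{-cz^2}. \tag{4}$$

Call a pair $(g,g')$ *regular at $t$* if the following hold:

- both functions are explored at $t$;
- both have $\|\cdot\|_\alpha\le\log L$;
- $|g-g'|\le L^{-K}$ at both $x^*(g)$ and $x^*(g')$.

**Lemma 8 (Comparing two draws).** *Let $(g,g')$ be regular at $t$. Put $a=x^*(g)$, $b=x^*(g')$ and $M=\max(1,\|g\|_\alpha,\|g'\|_\alpha)$. Then*

$$\Delta_g(b)+\Delta_{g'}(a)\le CM^p\big(Z_t(g)+Z_t(g')\big)\,\delta\,\big(|a-b|+\delta\big).$$

*Proof.* By symmetry we may assume $d=b-a>0$. The definition of welfare gives

$$\Delta_g(b)+\Delta_{g'}(a)=a\,(g-g')(a)-b\,(g-g')(b)+\lambda\int_a^b(g-g'). \tag{5}$$

The first two terms contribute at most $2L^{-K}\le2\delta^2$. It remains to bound the integral.

Let $\ell=\max(d,L^{-\beta})$. Put $J=[a,a+\ell]$ if $a+\ell\le1$, and $J=[1-\ell,1]$ otherwise. In both cases $J\supset[a,b]$.

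*Step 1: All rates in $J$ are nearly optimal.* We claim that

$$\Delta_g(x)\le C_1M\ell^\alpha x\qquad\text{for }x\in J. \tag{6}$$

If $a+\ell>1$, then $\ell=L^{-\beta}$ and $J\subset[\frac12,1]$, so (6) follows from the Hölder continuity of $U_g$.

Otherwise, the optimality of $b$ for $g'$ gives

$$0\le U_{g'}(b)-U_{g'}(0)\le(1-\lambda)\,b\,g'(b)+Mb^{1+\alpha}.$$

So $g'(b)\ge-CMb^\alpha$. By regularity and Hölder continuity, $g(a)\ge-CM(a^\alpha+\ell^\alpha)$. For $x\in J$,

$$\Delta_g(x)=-(1-\lambda)(x-a)g(a)-x\big(g(x)-g(a)\big)+\lambda\int_a^x\big(g-g(a)\big).$$

Now (6) follows from $x-a\le x$ and $(x-a)a^\alpha\le\ell^\alpha x$.

*Step 2: $J$ is densely sampled.* Let $h$ be the smallest power of two with $(1-\lambda)c_1\sqrt L\,h^\nu>C_1M\ell^\alpha$. Then $h^\nu$ is of order $M\ell^\alpha L^{-1/2}$, and so $h\ge L^{-K}$. By (3),

$$(h/\ell)^\nu\le C(\log L)\,L^{\beta(\nu-\alpha)-1/2}\to0 .$$

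By (6), every dyadic $Q\subset J$ of length $h$ has $g\in E_Q$, and therefore $N_t(Q)>h^{-2\nu}$. Apply Lemma 6 with $2h$ in place of $h$. By (G1), every interval $Q\subset J$ then satisfies

$$\rho_t(Q)\le C\min\big(\sqrt{|Q|}\,h^s,\ |Q|\,h^\nu\big).$$

*Step 3: The integral.* Up to a null set, $[a,b]$ is a disjoint union of dyadic intervals, with at most two of each length. Summing over them,

$$\Big|\int_a^b(g-g')\Big|\le C\big(Z_t(g)+Z_t(g')\big)\min\big(\sqrt d\,h^s,\ d\,h^\nu\big)\log(e/d).$$

If $\ell=d$, then $h^s=(h^\nu)^p\le CM^pd^{\alpha p}\delta$. Since $\alpha p>\frac12$, we get $\sqrt d\,h^s\log(e/d)\le CM^p\delta d$.

If $\ell=L^{-\beta}$, then (3) gives $h^\nu\le CM\delta/\log(e/\delta)$. Since $d\log(e/d)\le(d+\delta)\log(e/\delta)$, we get $d\,h^\nu\log(e/d)\le CM\delta(d+\delta)$. ∎

To measure near ties, define

$$W(g,\kappa)=\max_x\big(\kappa\,|x-x^*(g)|-\Delta_g(x)\big)\ge0 .$$

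**Lemma 9 (Near ties are rare).** *For all $\kappa>0$ and $m\ge0$,*

$$E\big[W(G,\kappa)\,\mathbf 1(\|G\|_\alpha\ge m)\big]\le C\kappa^2e^{-cm^2}.$$

*Proof.* Apply (G3) with $\phi=1$. Then $U_G(x)=U_{G^\perp}(x)+\lambda\xi+(1-\lambda)\xi x$. The function $\Phi(u)=\max_x(U_{G^\perp}(x)+ux)$ is convex, with slopes in $[0,1]$.

Put $u=(1-\lambda)\xi$ and fix a rate $x$. Bound $\Phi(u+\kappa)$ from below using the larger of $x$ and $x^*(G)$, and $\Phi(u-\kappa)$ using the smaller. Maximizing over $x$ gives

$$W(G,\kappa)\le\Phi(u+\kappa)+\Phi(u-\kappa)-2\Phi(u).$$

The right side is nonnegative, and its integral over $u\in\mathbb R$ is $\kappa^2(\Phi'(\infty)-\Phi'(-\infty))\le\kappa^2$.

If $\|G\|_\alpha\ge m$, then $\|G^\perp\|_\alpha\ge m/2$ or $|\xi|\ge m/2$. The first event has probability at most $Ce^{-cm^2}$ and is independent of $\xi$, whose density is bounded. On the second event, the density of $\xi$ is at most $Ce^{-cm^2}$. Integrating over $\xi$ in each case proves the lemma. ∎

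**Irregular pairs.** Let $\sqrt T\le t\le T$. The variables $\sigma_t(x^*(G))$ and $\sigma_t(x_t)$ have the same law. By Lemma 7, (G4), and Lemma 3 with $u=T$, the probability $\epsilon_t$ that $(G,\tilde G_t)$ is not regular at $t$ satisfies

$$\epsilon_t\le CT^{-1/6}+Ce^{-c(\log L)^2}+2P\big(\sigma_t(x_t)>L^{-K-1}\big).$$

By Lemma 2, the last terms sum over $t$ to at most $L^C$. Hence $\sum_t\epsilon_t\le T\delta^4$, and so $\sum_t\sqrt{\epsilon_t}\le T\delta^2$.

**Regret in one period.** The estimation error of $G$ may be correlated with a near tie in $U_G$. To separate the two, let $g_1=G$ and $g_2=\tilde G_t$, and let $g_3$ be a third draw from the posterior, independent of both given $\mathcal F_t$. Write $a_i=x^*(g_i)$.

By (4), there is a constant $z_0$ with $P(Z_t(g_3)\le z_0\mid\mathcal F_t)\ge\frac12$. Conditional independence gives

$$E[\Delta_{g_1}(a_2)]\le2E\big[\Delta_{g_1}(a_2)\,\mathbf 1(Z_t(g_3)\le z_0)\big]. \tag{7}$$

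Since $\Delta_g\le2\|g\|_\infty$, the event that one of the three pairs is not regular contributes at most $C\sqrt{\epsilon_t}$ to (7).

Suppose then that all three pairs are regular and that $Z_t(g_3)\le z_0$. Let $m=\lfloor\|g_3\|_\alpha\rfloor$ and $z=\lceil Z_t(g_1)+Z_t(g_2)\rceil$. All three norms $\|g_i\|_\alpha$ are at most $C(m+z)$. With $\kappa=C(m+z)^{p+1}\delta$, Lemma 8 gives

$$\Delta_{g_i}(a_j)\le\kappa\,(|a_i-a_j|+\delta)\qquad\text{for all }i,j .$$

Taking $i=3$ shows that $\kappa|a_j-a_3|\le W(g_3,2\kappa)+\kappa\delta$. Taking $i=1$, $j=2$ and using the triangle inequality, we obtain

$$\Delta_{g_1}(a_2)\le2W(g_3,2\kappa)+3\kappa\delta .$$

Given $\mathcal F_t$ and $g_3$, each value of $z$ has probability at most $Ce^{-cz^2}$, by (4). The unconditional law of $g_3$ is the prior. By Lemma 9 and (G4), the expectation of the right side is therefore at most

$$C\sum_{m,z}e^{-c(m^2+z^2)}(m+z)^{2p+2}\,\delta^2\le C\delta^2 .$$

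**Summing over periods.** The periods before $\sqrt T$ contribute at most $C\sqrt T$. Altogether,

$$\mathcal R_T\le C\sqrt T+C\sum_{\sqrt T\le t\le T}\big(\delta^2+\sqrt{\epsilon_t}\big)\le CT/L^p. \qquad∎$$

### A.4 Theorem 3 (Upper bound with forced exploration)

The first $n$ periods cost at most $Cn$. For $t>n$, Lemma 6 with $J=[0,1]$ and $h=n^{-1/(2s)}$ gives $\sup_x\sigma_t(x)^2\le Cn^{-1/p}$.

Apply Lemma 3 with $u=T$, and write $e=G-\tilde G_t$ and $a=x^*(G)$. On the event of that lemma, $\|e\|_\infty\le\kappa:=C\sqrt L\,n^{-1/(2p)}$. Identity (5) then gives

$$\Delta_G(x_t)\le|e(a)|+|e(x_t)|+\kappa|x_t-a| .$$

Since $2\kappa|x_t-a|\le W(G,2\kappa)+\Delta_G(x_t)$, it follows that

$$\Delta_G(x_t)\le2|e(a)|+2|e(x_t)|+W(G,2\kappa).$$

Take expectations, using Lemma 9 with $m=0$ and the equality $E[\sigma_t(a)]=E[\sigma_t(x_t)]$. This yields

$$E[\Delta_G(x_t)]\le C\sqrt L\,E[\sigma_t(x_t)]+CLn^{-1/p}+C/T .$$

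By Lemma 2 and the Cauchy–Schwarz inequality, $\sum_t\sigma_t(x_t)\le CT^{1-1/(2p)}=CT^{(\nu+1)/(2\nu+1)}$. Finally,

$$Tn^{-1/p}\le T^{(2\nu^2+2\nu+1)/(2\nu+1)^2},$$

and this exponent is strictly smaller than $(\nu+1)/(2\nu+1)$. ∎

### A.5 Theorem 4 (Lower bound for finite support)

Write $G_j=G(j/4)$, so that $G_1=1$. Almost surely, welfare is strictly increasing between support points, so Thompson sampling plays only support points. At these points,

$$4U_G(\tfrac14)=1+\lambda(G_2+G_3+G_4),\qquad 4U_G(\tfrac12)=2G_2+\lambda(G_3+G_4),$$

$$4U_G(\tfrac34)=3G_3+\lambda G_4,\qquad 4U_G(1)=4G_4 .$$

**The event of a near tie.** For small $\eta>0$, let $\gamma=(1+3\lambda\eta)/(4-3\lambda)$. The point $(G_2,G_3,G_4)=(\gamma+2\eta,\gamma+\eta,\gamma)$ corresponds to an interior point of the simplex. At this point the rates $\frac14$ and $1$ are both optimal, and the rates $\frac12$ and $\frac34$ are strictly worse.

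Put $\delta=L^{-1/2}$, $V=(\frac12,\frac34]$, $B=\{1\}$ and $\phi=(4/\lambda)\mathbf 1_V$. Let $S$ be the event that $(G_2,G_4)$ lies in a small fixed neighborhood of $(\gamma+2\eta,\gamma)$ and that

$$\delta\le U_G(1)-U_G(\tfrac14)\le2\delta .$$

Given $(G_2,G_4)$, this confines $G_3$ to an interval of length $4\delta/\lambda$ near $\gamma+\eta$. The prior density is bounded above and away from zero there, which gives condition 1 of Lemma 4. On $S$ we have $\Delta_G\ge\delta$ on $[0,\frac34]$ and $\Delta_{G^+}\ge\delta$ on $(\frac34,1]$, which is condition 2. Condition 3 holds because $G_3$ is bounded away from $0$ and $1$.

**Few observations at $\frac34$.** For $x\in\{\frac34,1\}$, the average outcome at $x$ before period $t$ is within $\sqrt{3\log t/N_t(x)}$ of $G(x)$, except with probability $Ct^{-5}$. This follows from Hoeffding's inequality and a union bound over the value of $N_t(x)$. The same holds for $\tilde G_t$, which has the same joint law with the history.

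Exclude these events for all $t\ge\delta^{-2}$, along with the exceptional event of Lemma 5. This removes at most half of the probability of $S$. On the remainder, $|G(1)-\tilde G_t(1)|=o(1)$ for $\delta^{-2}\le t\le T$.

Playing $\frac34$ requires $3\tilde G_t(\frac34)\ge(4-\lambda)\tilde G_t(1)$, whereas $3G_3\le(4-\lambda)G_4-c$ on $S$. It therefore requires $|G(\frac34)-\tilde G_t(\frac34)|\ge c$, and hence $N_t(\frac34)\le CL$. This gives condition 4, and Lemma 4 yields $\mathcal R_T\ge cT/L$. ∎

### A.6 Theorem 5 (Random assignment can be better)

**The prior.** Let $\eta=(1-\lambda)/20$ and $\gamma=(1+\lambda\eta)/(3-2\lambda)$. For small $\theta>0$, put

$$h_+=\gamma,\qquad h_-=\gamma+2\eta,\qquad k_+=\frac{3\gamma-\theta}{4-\lambda},\qquad k_-=\frac{3\gamma+\lambda\eta-\theta}{4-\lambda}.$$

Then $1>h_\pm\ge\gamma>k_\pm>0$. The prior gives probability $\frac12$ to each of the demand functions

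$$G_\pm(x)=\begin{cases}1&x\in[0,\theta],\\ h_\pm&x\in(\theta,2\theta],\\ \gamma&x\in(2\theta,3\theta],\\ k_\pm&x\in(3\theta,4\theta],\\ k_\pm\,(4\theta/x)^{1-\lambda}&x\in(4\theta,1].\end{cases}$$

The corresponding welfare $U_\pm$ is strictly increasing on each of the first four intervals, and constant on $[4\theta,1]$. Direct calculation gives

$$U_\pm(3\theta)-U_\pm(\theta)=\pm\lambda\eta\theta,\qquad U_\pm(3\theta)-U_\pm(2\theta)\ge\theta\big((1-\lambda)\gamma-4\eta\big)>0,$$

$$U_\pm(4\theta)=\max\big(U_\pm(\theta),U_\pm(3\theta)\big)-\theta^2 .$$

The unique optimum is therefore $3\theta$ under $G_+$, and $\theta$ under $G_-$.

**Comparing regrets.** The two demand functions agree at $\theta$ and at $3\theta$. Thompson sampling plays only these rates, so its posterior never changes. Its regret is $\lambda\eta\theta/2$ in every period.

Under either demand function, the welfare gap is at most $8\theta$ on $[0,4\theta]$, and equals $\theta^2$ on $[4\theta,1]$. Uniform random assignment thus has regret at most $33\theta^2$ per period. The ratio of the two regrets is at least $\lambda\eta/(66\theta)$, which exceeds $M$ for small $\theta$. ∎
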